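# Theory on the Gap between Cyclic and Randomized Coordinate Descent beyond the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Coordinate descent is widely run in a fixed cyclic order. Sun and Ye showed that on one family of quadratics in $N$ variables this is $\Theta(N^2)$ times slower than sampling coordinates at random. Which other problems suffer from this gap has remained unclear. We prove a lower bound for every positive definite matrix, in terms of an explicit index $g$ computed from the matrix and the diagonal of its inverse: all but an $O(1/g)$ fraction of the cyclic orders are $\Omega(g^2)$ times slower than random sampling. The bound recovers the Sun–Ye rate with its leading constant. It also determines the convergence time, up to constants, for kernel ridge regression with a large top eigenvalue and moderate effective dimension. On all such problems the worst-case gap is attained by almost every order. We further give a spectral condition under which every order is slow, and show that some condition is needed: there is a matrix on which one order takes $O(\log^2N)$ epochs and almost all others take $\Omega(N^2)$.

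## 1 Introduction

Coordinate descent (CD) is a standard method for training linear and kernel models. On quadratic objectives it coincides with the Gauss–Seidel method, and it includes dual coordinate ascent for ridge regression. Its randomized version is well understood [1, 2, 3]. If the Hessian has unit diagonal and extreme eigenvalues $\mu\le\Lambda$, then $\Theta(1/\mu)$ epochs halve the error.

The cyclic version is much harder to analyze. Its classical guarantee is $O(\Lambda^2\log^2N/\mu)$ epochs, and $\Lambda$ can be of order $N$. Sun and Ye [4] proved that the factor $\Lambda^2$ is real, using the matrix whose off-diagonal entries are all equal.

This worst case says little about a given problem. Sun and Ye found much smaller gaps in their experiments. They asked how to explain the discrepancy, and suggested looking for a new metric of convergence speed [4, Section 1.3]. Wright and Lee [6] reported that cyclic CD is slow on most, but not all, matrices with one dominant eigenvalue. Cyclic dual coordinate ascent has also been observed to be slow [3]. In this work we address the question behind these observations: *on which matrices, and for which orders, does the gap occur?*

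We make three contributions.

1) We prove a lower bound on cyclic CD for **every** positive definite matrix and most orders. It is governed by the largest eigenvalue of the Hessian after rescaling by the diagonal of its inverse. We complement it with an upper bound, and with a lower bound for all orders when a few eigenvalues dominate.

2) We determine the gap, up to constants, for two broad classes: matrices with $\mu=\Omega(1)$, and kernel ridge regression whose effective dimension is at most half the top kernel eigenvalue. In both, the gap is $\Theta(\Lambda^2)$ for almost every order once $\Lambda\gtrsim\log^2N$.

3) We construct matrices showing that our bound on the asymptotic rate is optimal in its parameters, and that exceptional orders exist. On a single matrix, the order can change the convergence time by a factor $N^2/\log^2N$.

## 2 Related Work

**Worst-case analysis of cyclic CD:** Upper bounds appear in [4, 7, 8]. In particular, Oswald and Zhou [8] showed that some order always avoids the logarithmic factor. The lower bound of [4] and the analysis of Lee and Wright [5] concern the matrices $(1-c)I+c\mathbf 1\mathbf 1^\top$, and [4] notes that the example survives small perturbations. To our knowledge, no lower bound that detects this gap was known for general matrices. Ours assumes no structure.

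**Instance-dependent comparisons of orders:** Cyclic CD can beat random sampling on certain structured quadratics [9]. Another line of work draws a fresh permutation in every epoch [5, 6, 10, 11], including for some diagonal-plus-rank-one matrices [6]. We study an order that is chosen once and then kept.

**Tools:** The Cayley-transform form of Gauss–Seidel is classical [12]. We pass from norms to eigenvalues by an argument of Kahan [13]. Lemma E.1 is a finite-dimensional version of eigenvalue counting for dissipative Volterra operators [14]. The main new ingredients are the index $g$ and the order-dependent test vector of Appendix C.

## 3 Preliminaries

**Objective:** We minimize a quadratic with positive definite Hessian $K\in\mathbb R^{N\times N}$, $N\ge2$. Exact coordinate minimization is invariant under translation and diagonal rescaling. We therefore take
$$f(x)=\tfrac12x^\top Kx,\qquad K_{jj}=1 .$$
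The eigenvalues of $K$ are $\Lambda=\lambda_1\ge\dots\ge\lambda_N=\mu$, so that $\mu\le1\le\Lambda\le N$. The error is measured by $|x|_K=(x^\top Kx)^{1/2}$.

**Cyclic CD:** Fix an order $\sigma$ of the coordinates. An epoch minimizes $f$ over each coordinate in turn. Let $L_\sigma$ keep the entries $K_{jk}$ for which $k$ precedes $j$, and be zero elsewhere. Then
$$x^{n+1}=x^n-(I+L_\sigma)^{-1}Kx^n .$$
Equivalently, each epoch multiplies $K^{1/2}x^n$ by
$$M_\sigma=I-K^{1/2}(I+L_\sigma)^{-1}K^{1/2}.$$

**Notation:** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\circ$ for the entrywise product, and $\ell=\lceil\log_2N\rceil$. The letter $C$ denotes a sufficiently large absolute constant. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

## 4 Convergence Times and the Gap

**Cyclic order:** With $\rho$ the spectral radius, define the *halving time* and the *relaxation time*
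$$T_\sigma=\min\{n:\|M_\sigma^n\|\le\tfrac12\},\qquad \tau_\sigma=\frac1{1-\rho(M_\sigma)^2}.$$
The first counts the epochs needed to halve the error from the worst starting point. The second gives the asymptotic rate from almost every starting point.

**Random sampling:** An epoch of randomized CD consists of $N$ independent uniform coordinate updates. Let $T_{\rm rand}$ be its halving time for the root mean square error. Each update multiplies $\mathbb Ef$ by at most $1-\mu/N$ [1]. It also multiplies $\mathbb Ex$ by $I-K/N$, which gives a lower bound when we start from the bottom eigenvector. Hence
$$\frac1{2\mu}\le T_{\rm rand}\le\frac3\mu .$$
We call $T_\sigma/T_{\rm rand}\asymp\mu T_\sigma$ the *gap*.

## 5 Main Results

Our analysis rests on two quantities. One depends on the order and the other does not.

**Skewness of an order.** Let
$$H_\sigma=L_\sigma-L_\sigma^\top,\qquad \nu_\sigma=\|K^{-1/2}H_\sigma K^{-1/2}\| .$$

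**Gap index of a matrix.** Let $D$ be the diagonal part of $K^{-1}$, and set
$$\Gamma=\lambda_{\max}(D^{1/2}KD^{1/2}),\qquad g=\mu\Gamma .$$
The entries of $D$ are the variance inflation factors of $K$. They lie in $[1,1/\mu]$, so $\mu\Lambda\le g\le\Lambda$. The quantity $\Gamma$ is unchanged by diagonal rescaling of the Hessian.

The following lemma shows that large skewness forces slow convergence.

**Lemma 5.1.** *For every $K$ and every order $\sigma$,*
$$T_\sigma\ge\frac{\max\{1,(\mu\nu_\sigma)^2\}}{4\mu},\qquad \tau_\sigma\ge\frac{(\mu\nu_\sigma-\ell)_+^2}{4\mu},\qquad \max\{T_\sigma,\tau_\sigma\}\le\frac{3\|I+L_\sigma\|^2}{\mu}.$$

### 5.1 Almost Every Order

**Theorem 5.2.** *Let $K$ be any positive definite matrix with unit diagonal, and let $\epsilon\in(0,1)$. All but a fraction $C/(\epsilon^2g)$ of the orders satisfy $\nu_\sigma\ge(1-\epsilon)\Gamma/\pi$. For these orders,*
$$T_\sigma\ge\frac{(1-\epsilon)^2g^2}{4\pi^2\mu},\qquad \tau_\sigma\ge\frac{\big((1-\epsilon)g-\pi\ell\big)_+^2}{4\pi^2\mu}.$$

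**Theorem 5.3.** *For every $K$, all but a fraction $1/N$ of the orders satisfy $\max\{T_\sigma,\tau_\sigma\}\lesssim(\Lambda+\ell^2)^2/\mu$.*

We draw three consequences.

(1) For the Sun–Ye matrix $(1-c)I+c\mathbf1\mathbf1^\top$ we have $g=\Lambda-c$, and all orders are equivalent. As $c\to1$ and $N\to\infty$, Theorem 5.2 gives $\tau_\sigma\ge(1-o(1))N^2/(4\pi^2\mu)$. This is the rate in [4, Theorem 3.1], including its constant.

(2) Suppose $g\asymp\Lambda$ and $\Lambda/\ell^2$ is large enough. Then the two theorems match: $T_\sigma\asymp\tau_\sigma\asymp\Lambda^2/\mu$ outside an $O(1/\Lambda)$ fraction of orders. Since $g\ge\mu\Lambda$, the condition $g\asymp\Lambda$ holds whenever $\mu=\Omega(1)$, that is, whenever randomized CD takes $O(1)$ epochs.

(3) For every matrix, $99\%$ of the orders have $T_\sigma\gtrsim(1+g^2)/\mu$. This follows from Theorem 5.2 for large $g$, and from Lemma 5.1 otherwise. These orders have $T_\sigma\gtrsim\max\{1/\mu,\Lambda\}\ge\sqrt{\Lambda/\mu}$. Thus a typical order never beats the square root of the condition number by more than a constant factor.

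### 5.2 Every Order

When a few eigenvalues dominate the rest, there are no exceptional orders.

**Theorem 5.4.** *Let $1\le r<N$, and suppose $\bar\lambda_r=(\lambda_1+\dots+\lambda_r)/r>6$. Then every order satisfies*
$$\nu_\sigma\ge\frac{\bar\lambda_r}{6\lambda_{r+1}}-\ell .$$

For example, suppose $\lambda_2\asymp\mu$ and $\Lambda/\ell$ is large enough. Lemma 5.1 then gives $\min\{T_\sigma,\tau_\sigma\}\gtrsim\Lambda^2/\mu$ for all orders, whatever the eigenvectors are.

### 5.3 Kernel Ridge Regression

Let $K_0\succeq0$ be a kernel matrix with unit diagonal and top eigenvalue $\Lambda_0$, and let $\gamma>0$ be the ridge parameter. Dual coordinate ascent is CD on the Hessian $K_0+\gamma I$. Thus
$$K=\frac{K_0+\gamma I}{1+\gamma},\qquad \Lambda=\frac{\Lambda_0+\gamma}{1+\gamma}.$$
Let $d=\operatorname{tr}\big(K_0(K_0+\gamma I)^{-1}\big)$ be the effective dimension.

**Corollary 5.5.**

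*(1) Suppose $d\le\Lambda_0/2$ and $\Lambda\ge C\ell^2$. Then $T_{\rm rand}\asymp1+1/\gamma$, and all but a fraction $O(1/\Lambda)$ of the orders satisfy*
$$T_\sigma\asymp\tau_\sigma\asymp\Lambda^2\,T_{\rm rand}.$$

*(2) Suppose $q:=N/((1+\gamma)d)\ge C\ell$. Then every order satisfies $\min\{T_\sigma,\tau_\sigma\}\gtrsim q^2\,T_{\rm rand}$.*

For instance, take a Gaussian kernel of fixed bandwidth on a bounded domain. Its entries are bounded below, so $\Lambda_0=\Theta(N)$. For any data and any $\gamma\le1$ with $d=o(N)$, almost every cyclic order needs $\Theta(N^2/\gamma)$ epochs, while random sampling needs $\Theta(1/\gamma)$.

### 5.4 Sharpness

**Theorem 5.6.**

*(1) Let $2\le k\le N$ be integers and let $h\ge N/k$. There is a matrix with $\mu=1/(1+h)$, $\Lambda\asymp N$ and $g\asymp k$ on which every order satisfies $\tau_\sigma\lesssim g^2/\mu$.*

*(2) For every even $N\ge16$ there is a matrix with $\mu\ge1/4$ and $\Lambda\asymp N$ on which one order has $T_\sigma\lesssim\log^2N$, while all but a fraction $O(1/N)$ of the orders have $T_\sigma\gtrsim N^2$.*

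The first statement covers the whole range $\mu\Lambda\lesssim g\lesssim\Lambda$ with $g\gtrsim1$. So for $g\ge C\ell$, our bound on $\tau_\sigma$ is the best possible in terms of $(\mu,\Lambda,g)$, up to constants. These matrices have one dominant eigenvalue, yet for $k\ll N$ they are far from the worst case. This is consistent with the exceptions reported in [6]. The second statement shows that Theorem 5.2 cannot hold for all orders.

## 6 Conclusion

We gave a lower bound on cyclic CD for arbitrary positive definite matrices. It shows that the worst-case gap is the typical behavior for kernel ridge regression with moderate effective dimension. **Limitations:** When $g\ll\Lambda$, our bounds only place the typical gap between $1+g^2$ and $(\Lambda+\ell^2)^2$, up to constants, so they do not determine it for every matrix. The results concern quadratic objectives. For ridge regression they measure dual optimization error and not test error.

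## Appendix A. Supporting Lemmas

**Notations.** We drop the subscript $\sigma$, and write $B=K^{-1}$, $D_j=B_{jj}$ and $J=B^{1/2}HB^{1/2}$. Vectors may be complex, and $\mathrm i=\sqrt{-1}$. For a random vector $Z$, let $\|Z\|_4=(\mathbb E|Z|^4)^{1/4}$ and $\operatorname{Var}Z=\mathbb E|Z-\mathbb EZ|^2$.

We generate a uniform order by sorting independent uniform times $t_1,\dots,t_N\in[0,1]$. Then
$$H_{jk}=K_{jk}s_{jk},\qquad s_{jk}=\operatorname{sgn}(t_j-t_k).$$

We use two published inequalities.

- **Efron–Stein** [15, Theorem 3.1, applied to each real coordinate]. Let $Z$ be a square-integrable function of $t_1,\dots,t_N$, and let $Z^{(p)}$ be its value after $t_p$ is resampled. Then $\operatorname{Var}Z\le\frac12\sum_p\mathbb E|Z-Z^{(p)}|^2$.
- **Matrix Chernoff** [16, Theorem 1.1]. Let $Z$ be a sum of independent positive semidefinite $N\times N$ matrices of norm at most $1$, and let $m=\|\mathbb EZ\|$. Then $\Pr(\|Z\|\ge s)\le N(em/s)^s$ for $s\ge m$.

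The next three facts are standard. We include their short proofs.

**Lemma A.1.** *If $E$ is Hermitian of size at most $N$, the matrix with entries $\operatorname{sgn}(j-k)E_{jk}$ has norm at most $\ell\|E\|$.*

*Proof.* Bisect the index set recursively. Each of the at most $\ell$ levels contributes a direct sum of blocks $\begin{pmatrix}0&-F^*\\F&0\end{pmatrix}$, where $F$ is a submatrix of $E$. Each level therefore has norm at most $\|E\|$. ∎

**Lemma A.2.** *Suppose $\|M\|\le1$, $|z|=1$, $y\neq0$ and $|My-zy|\le\epsilon|y|$. Then $\|M^n\|\le1/2$ requires $n\ge1/(2\epsilon)$.*

*Proof.* Telescoping gives $|M^ny-z^ny|\le n\epsilon|y|$. ∎

**Lemma A.3.** *Let $(Z_j,Z_j')$ be independent pairs of centered scalar random variables of modulus at most $2$. For vectors $c_j$ and scalars $c_{jk}$,*
$$\Big\|\sum_jZ_jc_j\Big\|_4^2\lesssim\sum_j|c_j|^2,\qquad\Big\|\sum_{j\ne k}c_{jk}Z_jZ'_k\Big\|_4^2\lesssim\sum_{j,k}|c_{jk}|^2 .$$

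*Proof.* For the first bound, expand the fourth power. Terms in which some index occurs only once have mean zero, and the rest sum to $O((\sum_j|c_j|^2)^2)$.

For the second, write $\sum_{j\ne k}=4\,\mathbb E_A\sum_{j\in A,\,k\notin A}$, where $A$ is a uniform random subset. For fixed $A$, the two families of variables are independent. Apply the first bound to $(Z_j)_{j\in A}$ and then to $(Z'_k)_{k\notin A}$. Finally, average over $A$ by the triangle inequality. ∎

## Appendix B. Proof of Lemma 5.1

Put $Y=B+J$. Since $2(I+L)=I+K+H$, we have
$$M=I-2(Y+I)^{-1}=(Y-I)(Y+I)^{-1}.\tag{1}$$
The matrix $J$ is real and skew-symmetric. Hence $|(Y+I)x|^2-|(Y-I)x|^2=4x^*Bx$, and $\|M\|<1$.

**Halving time.** Let $x$ be a unit vector and $y=(Y+I)x$, so that $My=(Y-I)x$.

First take $Bx=x/\mu$. Then $|My-y|=2$ and $|y|\ge\operatorname{Re}x^*y\ge1/\mu$. Lemma A.2 gives $T\ge1/(4\mu)$.

Next take $Jx=\mathrm i\nu x$ and $z=(\mathrm i\nu-1)/(\mathrm i\nu+1)$. Then
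$$My-zy=(1-z)Bx,\qquad|1-z|=\frac2{\sqrt{1+\nu^2}},\qquad|y|\ge|x^*y|\ge\sqrt{1+\nu^2}.$$
Lemma A.2 gives $T\ge\mu(1+\nu^2)/4$.

**Relaxation time.** Choose an orthonormal basis in which $Y=\Delta+U$, with $\Delta$ diagonal and $U$ strictly lower triangular. Taking Hermitian and skew-Hermitian parts in this basis gives
$$B=\operatorname{Re}\Delta+\tfrac12(U+U^*),\qquad J=\mathrm i\operatorname{Im}\Delta+\tfrac12(U-U^*).$$
By Lemma A.1, $\|\frac12(U-U^*)\|\le\ell/\mu$. So some eigenvalue $\zeta$ of $Y$ has $|\operatorname{Im}\zeta|\ge\nu-\ell/\mu$. It also satisfies $0<\operatorname{Re}\zeta\le1/\mu$. By (1), $(\zeta-1)/(\zeta+1)$ is an eigenvalue of $M$. Therefore
$$\tau\ge\frac{|\zeta+1|^2}{4\operatorname{Re}\zeta}\ge\frac{(\mu\nu-\ell)_+^2}{4\mu}.$$

**Upper bound.** Let $\delta=x^n-x^{n+1}$, so that $Kx^n=(I+L)\delta$. Then
$$|x^n|_K^2-|x^{n+1}|_K^2=2\delta^\top(I+L)\delta-\delta^\top K\delta=|\delta|^2.\tag{2}$$
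Also $|x^n|_K^2\le\|I+L\|^2|\delta|^2/\mu$. Thus $\|M\|^2\le1-\mu/\|I+L\|^2$, which gives both upper bounds. ∎

## Appendix C. Proof of Theorem 5.2

By Lemma 5.1, it suffices to prove the bound on $\nu$. We may assume $g\ge3/\epsilon$, since otherwise the claim is vacuous for $C\ge3$. In particular, $1/\mu\le\Gamma$.

### C.1 The Test Vector

The matrices $K^{1/2}DK^{1/2}$ and $D^{1/2}KD^{1/2}$ have the same eigenvalues. Therefore
$$KDK\preceq\Gamma K,\qquad D_p\le\sum_jK_{pj}^2D_j\le\Gamma.\tag{3}$$
Let $v$ be a real unit top eigenvector of $D^{1/2}KD^{1/2}$, and let $w=D^{-1/2}v$. Comparing diagonals in $\Gamma vv^\top\preceq D^{1/2}KD^{1/2}$ gives $\Gamma v_p^2\le D_p$. Thus
$$w^\top Dw=1,\qquad KDw=\Gamma w,\qquad w_p^2\le1/\Gamma.\tag{4}$$
Let $\beta_j=\sum_kB_{jk}^2w_k^2$. Using $B^2\preceq B/\mu$, we get
$$\sum_j\beta_j\le1/\mu,\qquad\beta_j\le D_j/g.\tag{5}$$

Put $\phi_k=e^{2\pi\mathrm it_k}$, and define
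$$a=\sum_kw_k\phi_kBe_k,\qquad Q=a^*Ka,\qquad X=a^*Ha .$$
Then $|X|\le\nu Q$. We will show that $Q$ is close to $1$ and $|X|$ is close to $\Gamma/\pi$.

### C.2 Expectations

We have $Q=\sum_{j,k}w_jw_kB_{jk}\bar\phi_j\phi_k$. The variables $\bar\phi_j\phi_k$ with $j\ne k$ are centered and orthonormal. By (4) and (5),
$$\mathbb EQ=1,\qquad\operatorname{Var}Q\le\sum_jw_j^2\beta_j\le1/g.\tag{6}$$

For $j\ne k$, direct integration gives
$$\mathbb E[\bar\phi_js_{jk}\phi_k]=-2\mathrm i\int_0^1(1-u)\sin(2\pi u)\,du=-\frac{\mathrm i}\pi,\qquad\mathbb E[\bar\phi_ks_{jk}\phi_j]=\frac{\mathrm i}\pi .$$
Every other expectation $\mathbb E[\bar\phi_ms_{jk}\phi_n]$ vanishes. Indeed, for $m=n$ it equals $\mathbb Es_{jk}=0$, and otherwise one phase is independent of the remaining factors. Consequently
$$\mathbb EX=-\frac{\mathrm i}\pi\sum_{j,k}K_{jk}w_jw_k(D_jD_k-B_{jk}^2)=-\frac{\mathrm i}\pi\big(\Gamma-v^\top(P\circ B)v\big),$$
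where $P=K\circ(D^{-1/2}BD^{-1/2})$. The terms with $j=k$ are zero, so they could be included in the sum.

By the Schur product theorem, $P$ is positive semidefinite. It has unit diagonal, so the same theorem gives $P\circ B\preceq P\circ(I/\mu)=I/\mu$. Hence
$$|\mathbb EX|\ge\frac{\Gamma}{\pi}\Big(1-\frac1g\Big).\tag{7}$$

We also need the mean of $Ha$. For $j\neq k$, we have $\mathbb E[s_{jk}\phi_j]=-\mathrm i/\pi=-\mathbb E[s_{jk}\phi_k]$, and all other phases contribute zero. So
$$\mathbb E(Ha)_j=-\frac{\mathrm i}\pi\sum_kK_{jk}(B_{kj}w_j-D_kw_k)=\frac{\mathrm i}\pi(\Gamma-1)w_j .$$
By (4), $Bw=Dw/\Gamma$, so $w^\top Bw=1/\Gamma$. It follows that
$$|\mathbb EB^{1/2}Ha|^2\le\Gamma.\tag{8}$$

### C.3 Resampling One Time

Fix $p$, replace $t_p$ by an independent copy $t_p'$, and mark the resulting quantities with a prime. For $j\ne p$, let $\xi_j$ indicate that $t_j$ lies between $t_p$ and $t'_p$. Define
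$$y=\sum_{j\ne p}\xi_jK_{pj}e_j,\qquad\hat a=a-w_p\phi_pBe_p .$$
Both depend on the index $p$, and $\hat a$ does not depend on $t_p$ or $t_p'$. We have
$$H-H'=\pm2(e_py^\top-ye_p^\top).\tag{9}$$

Set $\eta_p=\Gamma^2w_p^2+\sum_jK_{pj}^2\beta_j$. We claim that
$$\|B^{1/2}y\|_4^2\lesssim\Gamma,\qquad\|\hat a_p\|_4^2\lesssim\beta_p,\qquad\|y^\top\hat a\|_4^2\lesssim\eta_p.\tag{10}$$

To prove this, condition on $t_p,t_p'$ and put $\theta=|t_p-t_p'|$. The pairs $(\xi_j-\theta,\phi_j)$, $j\ne p$, are then i.i.d. and centered, and
$$y=\theta(K-I)e_p+\sum_{j\ne p}(\xi_j-\theta)K_{pj}e_j.\tag{11}$$
Since $|B^{1/2}(K-I)e_p|^2=D_p-1$, the first two bounds in (10) follow from Lemma A.3 and (3).

For the third, note that $(K\hat a)_p=0$. Hence
$$y^\top\hat a=-\theta\hat a_p+\sum_{j,k\ne p}(\xi_j-\theta)\phi_kK_{pj}B_{jk}w_k .$$
We bound the pieces separately.

- The first term has squared $4$-norm $\lesssim\beta_p\le\eta_p$.
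- The terms with $j\ne k$ together have squared $4$-norm $\lesssim\sum_jK_{pj}^2\beta_j$, by Lemma A.3.
- The terms with $j=k$ have total mean $m\sum_{j\ne p}K_{pj}D_jw_j=m(\Gamma-D_p)w_p$, where $m=\mathbb E[(\xi_j-\theta)\phi_j]$. This has modulus at most $\Gamma|w_p|$.
- After centering, the terms with $j=k$ have squared $4$-norm $\lesssim\sum_jK_{pj}^2D_j^2w_j^2\le\sum_jK_{pj}^2\beta_j$.

All bounds are uniform in $t_p,t'_p$, so (10) follows. By (3)–(5), we also have
$$\sum_pD_p\eta_p\le\Gamma^2+\Gamma/\mu\le2\Gamma^2.\tag{12}$$

### C.4 The Variance of $X$

We apply the Efron–Stein inequality three times.

**Step 1: a fixed vector.** Let $x$ be real and deterministic. By (11),
$$\mathbb E(y^\top x)^2\lesssim(Kx)_p^2+\sum_jK_{pj}^2x_j^2 .$$
Since $\mathbb EH=0$, relations (9), (10) and (3) give
$$\mathbb E|B^{1/2}Hx|^2\lesssim\sum_p\big(D_p\,\mathbb E(y^\top x)^2+\Gamma x_p^2\big)\lesssim\Gamma\,(x^\top Kx+|x|^2).$$
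In particular,
$$\mathbb E|B^{1/2}HBe_p|^2\lesssim\Gamma D_p/\mu.\tag{13}$$

**Step 2: the vector $Ha$.** We have
$$Ha-H'a'=w_p\phi_pHBe_p-w_p\phi'_pH'Be_p+(H-H')\hat a .$$
Use (13) for the first two terms. For the last, use (9), (10) and Cauchy–Schwarz. This gives
$$\operatorname{Var}(B^{1/2}Ha)\lesssim\sum_p\Big(\frac{\Gamma w_p^2D_p}\mu+D_p\eta_p+\Gamma\beta_p\Big)\lesssim\Gamma^2 .$$
Together with (8), this yields
$$\mathbb E|B^{1/2}Ha|^2\lesssim\Gamma^2.\tag{14}$$

**Step 3: the scalar $X$.** Write
$$X-X'=(X-\hat a^*H\hat a)-(X'-\hat a^*H'\hat a)+\hat a^*(H-H')\hat a .$$
Skew-symmetry gives $e_p^\top BHBe_p=0$. So the first term has modulus at most $2|w_p|\,|(BHa)_p|$. The second term has the same distribution as the first. By (9), the third has modulus at most $4|\hat a_p|\,|y^\top\hat a|$. Using (4), (5), (10), (12) and (14),
$$\operatorname{Var}X\lesssim\frac{\mathbb E|BHa|^2}\Gamma+\sum_p\beta_p\eta_p\le\frac1g\Big(\mathbb E|B^{1/2}Ha|^2+\sum_pD_p\eta_p\Big)\lesssim\frac{\Gamma^2}g.\tag{15}$$

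**Conclusion.** Apply Chebyshev's inequality with (6) and (15). With probability at least $1-C/(\epsilon^2g)$,
$$Q\le1+\epsilon/3\quad\text{and}\quad|X-\mathbb EX|\le\epsilon\Gamma/(3\pi).$$
On this event, (7) and $g\ge3/\epsilon$ give
$$\nu\ge\frac{|X|}Q\ge\frac{1-2\epsilon/3}{1+\epsilon/3}\cdot\frac\Gamma\pi\ge(1-\epsilon)\frac\Gamma\pi .\qquad∎$$

## Appendix D. Proof of Theorem 5.3

For an interval $A\subset[0,1]$, let $K_A$ be the principal submatrix of $K$ on $\{k:t_k\in A\}$. The vectors $u_k=K^{1/2}e_k$ have unit norm, and
$$\|K_A\|=\Big\|\sum_k\mathbf 1_{\{t_k\in A\}}u_ku_k^\top\Big\|.$$
The mean of this sum is $|A|K$.

Put $b_j=6\Lambda2^{-j}+3\ell+2$. For $|A|=2^{-j}$, matrix Chernoff gives $\Pr(\|K_A\|\ge b_j)\le N2^{-3\ell-2}$. There are fewer than $4N$ dyadic intervals with $1\le j\le\ell$. So with probability at least $1-1/N$, all of them satisfy $\|K_A\|\le b_j$.

Decompose $H$ according to the level at which $t_k$ and $t_m$ first fall into different dyadic intervals. Since $K\succeq0$, the block between sibling intervals $A,A'$ has norm at most $(\|K_A\|\|K_{A'}\|)^{1/2}$. Level $j$ therefore contributes norm at most $b_j$. Pairs that are never separated contribute at most $\ell b_\ell$, by Lemma A.1. As $\Lambda\le2^\ell$,
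$$\|H\|\le\sum_{j=1}^\ell b_j+\ell b_\ell\lesssim\Lambda+\ell^2 .$$
Now use $2(I+L)=I+K+H$ and Lemma 5.1. ∎

## Appendix E. Proof of Theorem 5.4

Relabel the coordinates so that the order is $1,\dots,N$.

**Lemma E.1.** *Let $S\succeq0$ be real of rank $r$, and let $G$ be the Hermitian matrix with $\mathrm iG_{jk}=\operatorname{sgn}(j-k)S_{jk}$. Suppose $t>0$ is not an eigenvalue of $G$. Then the number $n_+(t)$ of eigenvalues of $G$ above $t$ satisfies*
$$\Big|n_+(t)-\frac1\pi\sum_j\arctan\frac{S_{jj}}t\Big|\le\frac r2 .$$

*Proof.* For $\theta\in[0,1]$, let $W(\theta)=\theta S+\mathrm i(G-tI)$. Then
$$\det W(\theta)=\det W(0)\prod_j(1-\mathrm i\theta m_j),$$
where the $m_j$ are the eigenvalues of the Hermitian matrix $S^{1/2}(G-tI)^{-1}S^{1/2}$. They are real, and at most $r$ of them are nonzero. In particular, $W(\theta)$ is invertible.

The Hermitian part of $W(\theta)$ is positive semidefinite, so its eigenvalues have arguments in $[-\pi/2,\pi/2]$. The sum $\Theta(\theta)$ of these arguments is continuous in $\theta$. By the determinant formula,
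$$|\Theta(1)-\Theta(0)|=\Big|\sum_j\arctan m_j\Big|\le\frac{r\pi}2 .$$
At $\theta=0$, we have $\Theta(0)=\pi n_+(t)-N\pi/2$. The matrix $W(1)$ is lower triangular with diagonal entries $S_{jj}-\mathrm it$. Hence $\Theta(1)=\sum_j\arctan(S_{jj}/t)-N\pi/2$. ∎

Write $K=S+E$, where $S$ is the part of the spectral decomposition belonging to the top $r$ eigenvalues. Then $0\le S_{jj}\le1$, $\operatorname{tr}S=r\bar\lambda_r$ and $\|E\|=\lambda_{r+1}$.

Take $1\le t<\bar\lambda_r/6$ outside the spectrum of $G$. Since $\arctan x\ge\pi x/4$ on $[0,1]$, the lemma gives
$$n_+(t)\ge\frac{r\bar\lambda_r}{4t}-\frac r2>r .$$
So there is a unit vector $x$ with $Sx=0$ and $x^*Gx\ge t$. It satisfies $x^*Kx\le\lambda_{r+1}$. Applying Lemma A.1 to $E$ gives $|x^*Hx|\ge t-\ell\lambda_{r+1}$. Therefore $\nu\ge t/\lambda_{r+1}-\ell$. Let $t$ increase to $\bar\lambda_r/6$. ∎

## Appendix F. Proof of Corollary 5.5

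In both parts we use $\mu\ge\gamma/(1+\gamma)$.

**(1)** Let $l_j\ge0$ be the diagonal entries of $K_0(K_0+\gamma I)^{-1}$. Then $\sum_jl_j=d$ and $D_j=(1+\gamma)(1-l_j)/\gamma$.

Let $u$ be a unit top eigenvector of $K_0$. From $\Lambda_0uu^\top\preceq K_0$ we get $u_j^2\le1/\Lambda_0$. From $\Lambda uu^\top\preceq K$ we get $\Gamma\ge\Lambda\,u^\top Du$. Hence
$$g\ge\Lambda\sum_ju_j^2(1-l_j)\ge\Lambda\Big(1-\frac d{\Lambda_0}\Big)\ge\frac\Lambda2 .$$
Theorem 5.2 with $\epsilon=1/2$ and Theorem 5.3 now give $T_\sigma\asymp\tau_\sigma\asymp\Lambda^2/\mu$ outside an $O(1/\Lambda)$ fraction of orders.

Since $d\le N/2$, the smallest eigenvalue of $K_0$ is at most $\gamma$. Thus $\mu\asymp\gamma/(1+\gamma)$.

**(2)** Let $r$ be the number of eigenvalues of $K_0$ above $\gamma$. Each contributes at least $1/2$ to $d$, so $r\le2d<N$. The other eigenvalues sum to at most $2\gamma d\le N/2$. So $r\ge1$, and the top $r$ eigenvalues sum to at least $N/2$.

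For the matrix $K$, this gives $\bar\lambda_r\ge q/4>6$ and $\lambda_{r+1}\le2\gamma/(1+\gamma)\le2\mu$. Theorem 5.4 yields $\mu\nu_\sigma\ge q/48-\ell$, and Lemma 5.1 completes the proof. ∎

## Appendix G. Case Study: Proof of Theorem 5.6

### G.1 Diagonal-plus-Rank-One Case

Let $A=\operatorname{diag}(1/h_j)+\mathbf1\mathbf1^\top$ with $h_j>0$, and put $R=1+\sum_jh_j$. We first show that every order satisfies
$$\tau_\sigma\le1+\frac{4R^3}{\sum_jh_j^2}.\tag{16}$$

Relabel so that the order is $1,\dots,N$. Suppose one epoch maps $x\ne0$ to $zx$, where $0<|z|<1$. Put
$$b_j=z\sum_{m\le j}x_m+\sum_{m>j}x_m,\qquad \xi=1-1/z\neq0 .$$
The update of coordinate $j$ says that $b_j=-zx_j/h_j$. Since $b_j-b_{j-1}=(z-1)x_j$, we obtain $b_{j-1}=(1+h_j\xi)b_j$. Also $b_N=zb_0$. We have $b_N\ne0$, since otherwise all $b_j$, and hence $x$, would vanish. Thus
$$\prod_j(1+h_j\xi)=1-\xi.\tag{17}$$

Expanding (17) gives $R|\xi|\le e^{R|\xi|}-1-R|\xi|$, which forces $|\xi|>1/R$.

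Let $\epsilon=|z|^{-2}-1=|\xi|^2-2\operatorname{Re}\xi$. If $\epsilon\le1/(2R)$, then
$$|1+h_j\xi|^2=1+h_j(1+h_j)|\xi|^2-h_j\epsilon\ge(1+h_j^2/R^2)(1-h_j\epsilon).$$
Taking logarithms of squared moduli in (17) gives
$$\epsilon\ge\sum_j\frac{h_j^2}{2R^2}-2(R-1)\epsilon .$$
Hence $\epsilon\ge\sum_jh_j^2/(4R^3)$. The same bound is immediate if $\epsilon>1/(2R)$. Since $1/(1-|z|^2)=1+1/\epsilon$, this proves (16).

Now take $h_j=h$ for $k$ indices and $h_j=1$ for the others. Then $kh+1\le R\le3kh$. After rescaling to unit diagonal, the matrix is
$$K=\operatorname{diag}\Big(\frac1{1+h_j}\Big)+uu^\top,\qquad u_j^2=\frac{h_j}{1+h_j}\ge\frac12 .$$
So $\Lambda\ge N/2$. Because $k\ge2$, we also have $\mu=1/(1+h)$.

We compute $\Gamma$ from $A$, using its invariance under rescaling. The diagonal entries of $A^{-1}$ are $h_j(1-h_j/R)\in[h_j/2,h_j]$. Hence $(R-1)/2\le\Gamma\le R$, and $g\asymp k$. Finally, (16) gives $\tau_\sigma\le1+108k^2h\lesssim g^2/\mu$. ∎

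### G.2 An Exceptional Order

Let $m=N/2$ and $\alpha=1-1/\ln m\in[1/2,1)$. Let $F$ be the $m\times m$ lower triangular Toeplitz matrix formed from the Taylor coefficients of $(1-\zeta)^{-\alpha}$. These satisfy
$$c_j=\prod_{n=1}^j\Big(1-\frac{1-\alpha}n\Big)\ge e^{-2(1-\alpha)(1+\ln m)}\ge e^{-3},\qquad0\le j<m .$$

The form $x^*Fx$ is the integral of $(1-e^{\mathrm i\omega})^{-\alpha}$ against a nonnegative trigonometric polynomial. The integrand is integrable and has argument at most $\alpha\pi/2$ in modulus. Therefore $\operatorname{Re}x^*Fx\ge0$ and
$$|\operatorname{Im}x^*Fx|\le\tan(\alpha\pi/2)\operatorname{Re}x^*Fx\le(\ln m)\operatorname{Re}x^*Fx .$$

Put $K_1=\frac12I+\frac14(F+F^\top)$. It has unit diagonal and satisfies $K_1\succeq I/2$. Testing on $\mathbf 1$ gives $\|K_1\|\gtrsim m$. In the natural order its skew part is $\frac14(F-F^\top)$, so its skewness is at most $\ln m$. Define
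$$K=\begin{pmatrix}K_1&\frac12K_1^{1/2}\\[2pt]\frac12K_1^{1/2}&I\end{pmatrix},\qquad P=\begin{pmatrix}K_1&0\\0&I\end{pmatrix}.$$
Then $K\succeq P/2$, so $\mu\ge1/4$ and $g\ge\mu\Lambda\gtrsim N$. Theorem 5.2 gives the claim about typical orders.

Now use the natural order. We have $\|P^{-1/2}HP^{-1/2}\|\le\ln m+\frac12$. Hence $\nu\le2\ln m+1$ and $\|Y+I\|\lesssim\log N$.

The last $m$ coordinates are updated last and do not interact with each other. So the second block of $Kx^n$ vanishes for all $n\ge1$. For such $n$, the difference $\delta=x^n-x^{n+1}$ satisfies $\delta_2=-\frac12K_1^{1/2}\delta_1$. This gives $\delta^\top K\delta=3|\delta_2|^2$. By (2) and (1),
$$|x^n|_K^2-|x^{n+1}|_K^2=|\delta|^2\ge\frac13|K^{1/2}\delta|^2=\frac43\big|(Y+I)^{-1}K^{1/2}x^n\big|^2\gtrsim\frac{|x^n|_K^2}{\log^2N}.$$
The first epoch does not increase the error, so $T_\sigma\lesssim\log^2N$. ∎

## Appendix H. Extension to Other Step Sizes

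Fixed step sizes cannot remove the gap, even if they are tuned after the order is known. Suppose the update of coordinate $j$ is multiplied by $\omega_j\in(0,2)$, and put $W=\operatorname{diag}(2/\omega_j-1)\succ0$. Then (1) holds with $Y=B^{1/2}WB^{1/2}+J$, and $M$ is still a contraction.

Take a unit vector $x$ with $Jx=\mathrm i\nu x$, and let $y=(Y+I)x$. Then $|My-y|=2$ and $|y|\ge|x^*y|\ge\nu$. By Lemma A.2, the halving time is at least $\nu_\sigma/4$.

So for the orders of Theorem 5.2 with $\epsilon=1/2$, the gap is $\Omega(g)$ for all such step sizes. In the setting of Corollary 5.5(1), these orders need $\Omega(\Lambda/\mu)$ epochs, which is the rate of plain gradient descent.
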